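\documentclass[a4paper,11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\eins}{\mathbf{1}}
\newcommand{\veca}{\mathbf{a}}
\newcommand{\vecb}{\mathbf{b}}
\newcommand{\vecd}{\mathbf{d}}
\newcommand{\vece}{\mathbf{e}}
\newcommand{\vecv}{\mathbf{v}}
\newcommand{\vecw}{\mathbf{w}}
\newcommand{\vecx}{\mathbf{x}}
\newcommand{\vecY}{\mathbf{Y}}
\newcommand{\matC}{\mathbf{C}}
\newcommand{\bfeps}{\boldsymbol{\epsilon}}
\newcommand{\bfSigma}{\boldsymbol{\Sigma}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\esssup}{ess\,sup}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

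\title{Sharp Extreme Value Asymptotics for Exponentially Many Projected Sample Covariances under Finite Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The maximal deviation of $m$ bilinear forms of the sample covariance matrix is studied for $n$ observations of a high-dimensional linear process. The process is driven by $q$ innovation series with slightly more than four moments, where $q$ may grow polynomially. Under conditions on spectral densities, memory and correlations, the Gumbel law is established for $\log m=o(n^{1/3})$, provided that the largest of $nq$ squared innovations is $o_P(\sqrt{n/\log m}\,\log n)$. If $q$ is bounded or $m\ge nq$, this tail condition is also necessary for the law to hold throughout the class. For $q=1$ and $p\in(4,6)$ moments the exact range is $\log m=O(n^{1-4/p}\log^2n)$. Six moments give all of $\log m=o(n^{1/3})$, and this range cannot be enlarged even for Gaussian data. Steland's theorem for this statistic requires $m=o(n^{1/6})$.
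\end{abstract}

\section{Introduction}

Whether a multivariate data stream agrees with an assumed covariance model is often checked along selected directions. Two settings show that the number of relevant directions can be far larger than both the sample size and the dimension.

{\em Portfolio risk:} Each portfolio is a direction in the space of returns, and its risk is a quadratic form of the covariance matrix. A market with $d$ assets has exponentially many subportfolios. At the same time, returns are commonly modelled with only a few finite moments.

{\em Image analysis:} A convolutional layer evaluates every filter at every position of an image. Monitoring the variances of these features again produces a very large family of projections.

Let $\widehat\bfSigma_n=n^{-1}\sum_{t=1}^n\vecY_t\vecY_t'$ be the sample covariance matrix of a centered time series in $\R^d$, with expectation $\bfSigma_n$. For weighting vectors $\vecv_j,\vecw_j$ put
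\[
\calD_{nj}=\sqrt n\,\vecv_j'(\widehat\bfSigma_n-\bfSigma_n)\vecw_j,\qquad 1\le j\le m .
\]
Steland \cite{Ste} proposed the maximum of these deviations as a test statistic. His main theorem concerns a linear process driven by one innovation series having a moment of order larger than four. It asserts a Gumbel limit if $m\sqrt{\log m}=o(n^\lambda)$ for an unspecified $\lambda<1/6$. The restriction stems from the error of a strong approximation.

We show that under the same moment assumption $m$ may be exponential in a power of $n$, and we determine the exact range. We also admit polynomially many innovation series. Our conditions on the weighting vectors differ from those in \cite{Ste}. A change is unavoidable, because those conditions permit perfectly correlated deviations, see Remark~\ref{rem:W}.

Gumbel limits for particular families of sample covariances have a long history. For sample autocovariances, Jirak \cite{Jir} treated a logarithmic number of lags, and Xiao and Wu \cite{XW1} treated $O(n^\eta)$ lags with $\eta<1$. For the entries of sample covariance and correlation matrices of independent observations see \cite{Jia,XW2,HMY}. Shao and Zhou \cite{SZ} showed that the largest sample correlation of exponentially many independent coordinates requires exponential-type moments.

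Another route leads through Gaussian approximation of maxima, as developed for time series by Zhang and Wu \cite{ZW}. The closest results which reach exponential $m$ assume light tails. Zhai, Kolar and Wu \cite{ZKW} treat the entries of $\widehat\bfSigma_n$ for Gaussian linear processes, long memory included, when $\log d=o(n^a)$ for some $a\le1/5$. Koike \cite[Proposition~2.5]{Koi} treats quadratic forms with vanishing diagonal. For spectral norms of order $n^{-1/2}$ his conditions read $\log m=o(n^{1/10})$ for subexponential variables, and $\log m=o(n^{1/6})$ for sub-Gaussian variables without skewness. Moderate deviations for one such form are given in \cite{FK}. Jirak, Peer and Wu \cite{JPW} reach $\log m=o(n^{1/3})$ for stationary sums whose physical dependence coefficients, measured in moments of order $\log(nm)$, are uniformly bounded and decay polynomially. For products of Gaussian variables their bound requires $\log m=o(n^{1/5})$. These approximations allow arbitrary correlations and come with rates, which we do not provide. They do not apply to innovations with finitely many moments, and they do not identify the tail condition that governs the problem.

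Section~\ref{Sec:Model} describes the model and the assumptions. Section~\ref{Sec:Asymptotics} states the limit theorem and its two converses, and Section~\ref{Sec:Applications} gives examples. All proofs are in Section~\ref{Sec:Proofs}.

\section{Projected Sample Covariances of Linear Processes}
\label{Sec:Model}

Throughout, $\epsilon$ is a random variable with a fixed law such that
\[
E\epsilon=0,\qquad E\epsilon^2=1,\qquad E|\epsilon|^{4+\kappa}<\infty\quad\text{for some }0<\kappa\le2 .
\]
Let $\bfeps_t\in\R^q$, $t\in\mathbb Z$, have entries which are independent copies of $\epsilon$, and let
\[
\vecY_t=\sum_{l\ge0}\matC_l\bfeps_{t-l}
\]
with square summable $d\times q$ matrices $\matC_l$. The case $q=1$ is the model of \cite{Ste}. The coefficients, the weighting vectors and $d,q,m$ may depend on $n$. We assume that $q$ is bounded by a power of $n$ and that $m\to\infty$, and we write $L=\log m$. The dimension $d$ is unrestricted. Put
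\[
\beta_{jk}=\Cov(\calD_{nj},\calD_{nk}),\qquad
\calD_{nj}^*=\calD_{nj}/\beta_{jj}^{1/2},\qquad
r_{jk}=\Cov(\calD_{nj}^*,\calD_{nk}^*).
\]
The projected series $\vecv_j'\vecY_t$ and $\vecw_j'\vecY_t$ have coefficients $\veca_{jl}=\matC_l'\vecv_j$ and $\vecb_{jl}=\matC_l'\vecw_j$. With $|\cdot|$ the Euclidean norm, let
\[
\alpha_j=\esssup_\omega\Big|\sum_l\veca_{jl}e^{il\omega}\Big|,\qquad
\gamma_j=\esssup_\omega\Big|\sum_l\vecb_{jl}e^{il\omega}\Big| .
\]
Up to the factor $2\pi$, $\alpha_j^2$ and $\gamma_j^2$ are the suprema of the two spectral densities. We call a sequence of coefficients and weighting vectors an {\em admissible design} if the following three assumptions hold for large $n$, with constants $K<\infty$ and $\rho<1$.

\medskip\noindent
\textbf{Assumption (A1):} $0<\alpha_j\gamma_j\le K\beta_{jj}^{1/2}$ for all $j\le m$.

\medskip\noindent
This is the scale-free form of requiring bounded spectral densities and variances $\beta_{jj}$ bounded away from zero. No $\ell_1$-bound on the weights or on the filters is imposed.

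\medskip\noindent
\textbf{Assumption (A2):} $\displaystyle\sum_{l>Kn}\max_{j\le m}\Big(\frac{|\veca_{jl}|}{\alpha_j}+\frac{|\vecb_{jl}|}{\gamma_j}\Big)\le\frac K{nq}$.

\medskip\noindent
Thus no decay is needed over the first $Kn$ lags. For geometrically decaying coefficients and $\ell_1$-bounded weights as in \cite{Ste}, (A2) holds as soon as $\min_j\beta_{jj}\ge e^{-Cn}$ for some $C$. Indeed, $\alpha_j$ and $\gamma_j$ are then bounded above, and $\beta_{jj}^{1/2}=O(\alpha_j\gamma_j)$.

\medskip\noindent
\textbf{Assumption (A3):} $|r_{jk}|\le\rho$ for $j\ne k$, and
\[
\Delta:=\max_{j\le m}\#\{k:|r_{jk}|>K/L\}=m^{o(1)},\qquad
\frac1{m^2}\sum_{j,k\le m}|r_{jk}|=o(1/L).
\]
This follows from Berman's condition \cite{Ber}, that is, from $|r_{jk}|\le\rho_{|j-k|}$ with $\sup_{h\ge1}\rho_h<1$ and $\rho_h\log h\to0$. In particular it follows from the geometric decay of correlations on which the proof in \cite{Ste} relies.

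\begin{remark}\label{rem:W}
Assumptions (W1) and (W2) of \cite{Ste} make the covariances $\beta_{jk}$ decay. They also make the variances decay, and they do not control $r_{jk}$. For example, let $Y_t^{(\nu)}=\rho^\nu\sum_{l\ge0}\rho^l\epsilon_{t-l}$, and let $\vecv_j=\vecw_j$ be the $j$th unit vector. Then (W2), which asks for $\sum_\nu|v^{(j)}_\nu c_l^{(\nu)}|=O(\rho^{j+l})$, holds. But all $\calD_{nj}^*$ coincide, so their maximum is $O_P(1)$. A condition on the correlations therefore has to be added to \cite[Theorem~1]{Ste}.
\end{remark}

Our first lemma reduces the problem to quadratic forms in a common set of $O(nq)$ innovations. For a symmetric matrix $J$ put $Q_J(x)=x'Jx-\tr J$. The spectral, Frobenius and nuclear norms are denoted by $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$.

\begin{lemma}\label{lem:rep}
Assume (A1) and (A2). Let $h=\lfloor Kn\rfloor$ and $N=q(n+h)$, and let $\vece\in\R^N$ collect $\bfeps_{1-h},\dots,\bfeps_n$. There are symmetric matrices $A_j$ with $\|A_j\|\le Kn^{-1/2}$ and $\|A_j\|_*\le Kn^{1/2}$ such that
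\[
E\max_{j\le m}|\calD_{nj}^*-Q_{A_j}(\vece)|^2=O(1/n).
\]
Moreover, there are $N$ vectors, each of Euclidean norm at most $1$ and with entries in $[0,n^{-1/2}]$, such that the diagonal $\vecd_j$ of every $A_j$ lies in $K$ times their absolutely convex hull.
\end{lemma}

\section{Sharp Gumbel Asymptotics}
\label{Sec:Asymptotics}

The maximum is determined by probabilities of order $1/m$, which may be exponentially small. At that level a single $\calD_{nj}^*$ can have a polynomial tail. However, by Lemma~\ref{lem:rep} one truncation serves all $m$ statistics at once. The relevant question is how high the truncation level may be, and the answer is the condition
\begin{equation}\label{T}
nq\,P\Big(\epsilon^2>\eta\sqrt{n/\log m}\,\log n\Big)\to0\qquad\text{for every }\eta>0.\tag{T}
\end{equation}
We use the classical normalizing constants
\[
a_m=(2L)^{-1/2},\qquad c_m=(2L)^{1/2}-\tfrac12a_m(\log L+\log4\pi),\qquad b_m=c_m+a_m\log2 .
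\]

\begin{theorem}\label{thm:main}
Suppose that $\log m=o(n^{1/3})$ and that \eqref{T} holds. Then, for every admissible design and all $z\in\R$,
\begin{align}
P\Big(\max_{j\le m}|\calD_{nj}^*|\le b_m+a_mz\Big)&\to\exp(-e^{-z}),\label{G2}\\
P\Big(\max_{j\le m}\calD_{nj}^*\le c_m+a_mz\Big)&\to\exp(-e^{-z}).\label{G1}
\end{align}
In both cases the number of indices exceeding the threshold converges in distribution to a Poisson variable with mean $e^{-z}$.
\end{theorem}

Neither of the two conditions can be relaxed. The first converse holds for each individual innovation law.

\begin{theorem}\label{thm:tail}
Suppose that $\log m=o(n^{1/3})$, and that $q$ is bounded or $m\ge nq$. If \eqref{T} fails, then there is an admissible design with the given $m$, $q$ and innovation law for which both Gumbel limits \eqref{G2} and \eqref{G1} fail.
\end{theorem}

\begin{theorem}\label{thm:third}
Let $q=1$, let $\epsilon$ be standard normal, and let $n^{-1/3}\log m$ converge to a positive constant. Then there is an admissible design for which both Gumbel limits fail.
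\end{theorem}

In terms of moments, Theorems~\ref{thm:main} and~\ref{thm:tail} read as follows.

\begin{corollary}\label{cor}
Let $p>4$ and $\log m=o(n^{1/3})$. If
\begin{equation}\label{range}
\log m=O\big(n(nq)^{-4/p}\log^2n\big),
\end{equation}
then \eqref{G2} and \eqref{G1} hold for all admissible designs and all innovation laws with $E|\epsilon|^p<\infty$. If $q$ is bounded or $m\ge nq$, then \eqref{range} is also necessary for this conclusion.
\end{corollary}

For $q=1$ and $4+\kappa$ moments with $\kappa<2$, the exact range is therefore
\[
\log m=O\big(n^{\kappa/(4+\kappa)}\log^2n\big).
\]
Six moments give the whole range $\log m=o(n^{1/3})$, and by Theorem~\ref{thm:third} further moments bring no gain. The converses refer to the class of all admissible designs. A particular design may need less.

Theorem~\ref{thm:main} shows that the intervals
\[
\vecv_j'\widehat\bfSigma_n\vecw_j\pm(\beta_{jj}/n)^{1/2}\big\{b_m-a_m\log(-\log(1-\alpha))\big\},\qquad j\le m,
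\]
have asymptotic simultaneous coverage $1-\alpha$. Here and in the theorem, $\beta_{jj}$ may be replaced by a long-run variance or an estimator $\tilde\beta_{jj}$, provided that $\max_j|\tilde\beta_{jj}/\beta_{jj}-1|=o_P(1/L)$.

\section{Applications}
\label{Sec:Applications}

We check the assumptions in the factor model $\vecY_t=\matC\bfeps_t$ with $E\epsilon^4\ge3$, for the analysis of variances, $\vecw_j=\vecv_j$. Scale the weights so that $\vecx_j=\matC'\vecv_j$ has unit length. Then $\alpha_j=\gamma_j=1$ and
\begin{equation}\label{factor}
\beta_{jk}=2(\vecx_j'\vecx_k)^2+(E\epsilon^4-3)\sum_{i\le q}x_{ji}^2x_{ki}^2 .
\end{equation}
Hence $\beta_{jj}\ge2$, and (A1) and (A2) hold.

\subsection{Diversified Portfolios}

Here $\vecx_j$ lists the exposures of portfolio $j$ to the sources of risk. By \eqref{factor}, (A3) holds if
\[
\max_{j\ne k}(\vecx_j'\vecx_k)^2+\max_{j,i}x_{ji}^2=o(1/L).
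\]
Such families exist whenever $L^2=o(q)$, as Hoeffding's inequality shows for random vectors in $\{\pm q^{-1/2}\}^q$. Let $q$ be proportional to $n$. By Corollary~\ref{cor}, eight moments then suffice for any polynomial number of portfolios, and twelve moments suffice for $\log m=o(n^{1/3})$.

\subsection{Convolutional Features}

If the filters and the pixel dependence are local, then each $\vecx_j$ is supported on a patch of the image. By \eqref{factor}, disjoint patches give $r_{jk}=0$. Thus (A3) holds if every patch meets $m^{o(1)}$ others and the correlations of overlapping features stay away from one. No ordering of the filters and no decay of their weights is needed.

\section{Proofs}
\label{Sec:Proofs}

Positive constants $c,C$ may change from line to line, and $n$ is always large. We write $O(n^{-\infty})$ for a term which is $O(n^{-k})$ for every $k$, and $\bar\Phi$ for the standard normal tail. The matrix $J^\circ$ is $J$ with its diagonal set to zero. This operation at most doubles $\|J\|$ and $\|J\|_*$. If $X$ has i.i.d.\ standardized entries, then
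\begin{equation}\label{cov}
\Cov(Q_J(X),Q_H(X))=2\tr(J^\circ H^\circ)+\Var(X_1^2)\sum_tJ_{tt}H_{tt}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:rep}]
Write
\[
(\vecv_j'\vecY_t/\alpha_j)_{t\le n}=F_j\vece+U_j,\qquad(\vecw_j'\vecY_t/\gamma_j)_{t\le n}=G_j\vece+V_j,
\]
where $U_j,V_j$ contain the innovations up to time $-h$. The $n\times N$ matrices $F_j,G_j$ are blocks of convolution operators of norm one. Therefore
\[
A_j=\frac{\alpha_j\gamma_j}{2(n\beta_{jj})^{1/2}}(F_j'G_j+G_j'F_j)
\]
satisfies both norm bounds. By (A2) and Minkowski's inequality, $\max_j(|U_j|+|V_j|)$ has $L^4$-norm $O((nq)^{-1/2})$, while $|\vece|$ has $L^4$-norm $O((nq)^{1/2})$. The Cauchy--Schwarz inequality now gives the approximation.

For $0\le l<n+h$ and $i\le q$, take $n^{-1/2}$ times the indicator of those sites $(s,i)$ of $\vece$ with $1\le s+l\le n$. The diagonal of $A_j$ is the combination of these $N$ vectors with coefficients $a_{jli}b_{jli}\beta_{jj}^{-1/2}$. By Parseval's identity and (A1), the absolute values of the coefficients sum to at most $K$.
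\end{proof}

\subsection{Moderate Deviations of Quadratic Forms}

In this subsection and the next, the hypotheses of Theorem~\ref{thm:main} are in force. By \eqref{T} there is a sequence $\eta_n\to0$ with $\eta_n\ge1/\log n$ such that
\[
\tau^2=\eta_n\sqrt{n/L}\,\log n\qquad\text{satisfies}\qquad NP(|\epsilon|>\tau)\to0 .
\]
Let $\mu_n$ and $s_n^2$ be the mean and variance of $\epsilon1\{|\epsilon|\le\tau\}$. Define $X\in\R^N$ by $X_t=(e_t1\{|e_t|\le\tau\}-\mu_n)/s_n$. Then $|X_t|\le2\tau$ and $E|X_t|^{4+\kappa}\le C$. H\"older's inequality gives $E|\epsilon|^k1\{|\epsilon|>\tau\}\le CN^{-1+k/(4+\kappa)}$ for $k\le4$, so that
\begin{equation}\label{trunc}
|\mu_n|\le CN^{-3/4},\qquad|s_n^2-1|\le CN^{-1/2-c},\qquad|EX_1^4-E\epsilon^4|\le CN^{-c}.
\end{equation}

For a fixed $B\ge1$ put $\delta=B\sqrt{L/n}$, and note that $n\delta^3\to0$. Let $\calM_B$ be the set of symmetric $N\times N$ matrices with
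\[
\|J\|\le\delta,\qquad\|J\|_*\le n\delta,\qquad\sum_tJ_{tt}^2\le B^2\log^6n .
\]
These matrices satisfy $\|J\|_F^2\le n\delta^2$. If $\epsilon^2=1$ a.s., diagonals do not affect $Q_J$. In that case we replace $A_j$ by $A_j^\circ$ and admit only matrices with zero diagonal to $\calM_B$. We abbreviate $Q_J=Q_J(X)$. Constants may depend on $B$.

\begin{lemma}\label{lem:mgf}
Uniformly in $J\in\calM_B$, $\ \log Ee^{Q_J}=\frac12\Var Q_J+o(1)$.
\end{lemma}

The proof linearizes $Q_J$ by a Gaussian field, which is the Hubbard--Stratonovich transform. The idea of exploiting log-concavity of that field is taken from Bauerschmidt and Bodineau \cite{BB}. In our setting $\delta\tau^2$ may diverge, so the field need not be log-concave. We modify its potential far from the origin and remove the modification at the end. This step is what allows the factor $\log n$ in \eqref{T}.

\begin{proof}
Since $B$ is arbitrary, we may treat $Q_J/2$ in place of $Q_J$. For $0\le s\le1$ the matrix $\Gamma_s=4\delta I+sJ^\circ$ has its spectrum in $[2\delta,6\delta]$. Put
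\[
V_t(x)=\log E\exp\{xX_t-2\delta X_t^2+J_{tt}(X_t^2-1)/2\},\qquad
Z(s)=\int e^{\sum_tV_t(\phi_t)}\,N(0,\Gamma_s)(d\phi).
\]
Integrating over $\phi$ first shows that
\[
Z(1)=Ee^{Q_J/2},\qquad Z(0)=\prod_tEe^{J_{tt}(X_t^2-1)/2}.
\]

{\em Step 1: Single sites.} Let $R^2=\eta_n^{-1/2}\delta\log n$. Then
\[
\delta\le R\le n^{-1/7},\quad R\tau+\delta\tau^2=o(\log n),\quad\tau/R=o(1/\delta),\quad R^2/(\delta\log n)\to\infty .
\]
We claim that
\begin{equation}\label{mom}
E\big[(1+|X_t|^{4+\kappa/2})e^{R|X_t|+3\delta X_t^2}\big]\le C .
\end{equation}
On $\{|X_t|\le n^{1/7}\}$ the exponent is bounded. On the complement the exponential factor is $n^{o(1)}$, while the polynomial factor contributes $O(n^{-\kappa/14})$. This proves \eqref{mom}. Since $|e^y-1-y-y^2/2|\le|y|^{2+\kappa/4}e^{|y|}$, it follows that
\begin{equation}\label{Z0}
\log Z(0)=\big(\tfrac18\Var(X_1^2)+O(\delta^{\kappa/4})\big)\sum_tJ_{tt}^2
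=\tfrac18\Var(X_1^2)\sum_tJ_{tt}^2+o(1).
\end{equation}

Let $P_{t,x}$ be the law of $X_t$ tilted by the exponential in the definition of $V_t(x)$. Its cumulants are the derivatives of $V_t$ at $x$, and $V_t\ge-2\delta$ by Jensen's inequality. By \eqref{mom}, uniformly in $t$ and $|x|\le R$, this law has a bounded moment of order $4+\kappa/2$. By uniform integrability its first four moments tend to those of $\epsilon$. In particular $V_t'''$ and $V_t''''$ are bounded on $[-R,R]$. Also by \eqref{mom}, the quantities $V_t(0)$, $V_t'(0)$ and $V_t''(0)-1$ are $O(\delta)$.

Put $\chi_t=V_t'''(0)$. Let $\bar V_t$ be the $C^2$ function which equals $V_t$ on $[-R,R]$ and satisfies
\[
\bar V_t''(x)=V_t''(\pm R)\pm\chi_t\big(\min(|x|,1)-R\big)\qquad\text{for }\pm x>R .
\]
The function $g_t(x)=\bar V_t'(x)-x$ then obeys, for all real $x$,
\begin{equation}\label{g}
|g_t'(x)|\le C\min(1,\delta+|x|),\qquad|g_t'(x)-\chi_tx|\le C(\delta+x^2).
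\end{equation}
For $|x|>R$ we have $|V_t(x)-V_t(0)|\le2\tau|x|\le2\tau x^2/R$ and $|\bar V_t(x)-V_t(0)|\le Cx^2$. Hence
\begin{equation}\label{far}
|V_t(x)|+|\bar V_t(x)|\le x^2/(100\delta)\qquad\text{for }|x|>R .
\end{equation}

{\em Step 2: The modified field.} Define $\bar Z(s)$ like $Z(s)$, with $\bar V_t$ in place of $V_t$. Let $\nu_s$ have density $e^{\sum_t\bar V_t(\phi_t)}/\bar Z(s)$ with respect to $N(0,\Gamma_s)$. Write $g=(g_t(\phi_t))_t$ and $M_s=\nu_s(\phi)$. By \eqref{g}, the negative logarithm of the Lebesgue density of $\nu_s$ has Hessian at least $(7\delta)^{-1}I$. The Bakry--\'Emery criterion and Herbst's argument, see \cite{BGL}, give
\begin{equation}\label{BE}
\Var_{\nu_s}f\le7\delta\,\nu_s(|\nabla f|^2),\qquad\nu_s\big(e^{b'(\phi-M_s)}\big)\le e^{7\delta|b|^2/2}\quad(b\in\R^N).
\end{equation}
Integration by parts gives
\begin{equation}\label{ibp}
\nu_s(\phi f)=\Gamma_s\,\nu_s\big(\nabla f+(\phi+g)f\big).
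\end{equation}
For $f=1$ this says $\nu_s(g)=(\Gamma_s^{-1}-I)M_s$. So $|M_s|$ and $\delta|\nu_s(g)|$ agree up to constant factors. We claim that, for all $s\in[0,1]$,
\begin{equation}\label{apriori}
\begin{gathered}
|M_s|\le C\sqrt n\,\delta^2,\qquad|\nu_s(g)|\le C\sqrt n\,\delta,\\
\|\Cov_{\nu_s}\phi\|\le7\delta,\qquad\|\Cov_{\nu_s}g\|\le C\delta^2 .
\end{gathered}
\end{equation}
The third bound is immediate from \eqref{BE}. At $s=0$ the coordinates are independent. We have $\int e^{V_t}dN(0,4\delta)\ge1$ and
\[
\int xe^{V_t(x)}N(0,4\delta)(dx)=4\delta\,E\big[X_te^{J_{tt}(X_t^2-1)/2}\big]=O(\delta|J_{tt}|).
\]
By \eqref{far}, both integrals change by $O(n^{-\infty})$ when $V_t$ is replaced by $\bar V_t$. Thus $|M_0|\le C\sqrt n\delta^2=o(\sqrt\delta)$.

Let $[0,s_0]\subset[0,1]$ be the maximal interval on which $|M_s|^2\le\delta$. On this interval $\|\nu_s(\phi\phi')\|\le8\delta$, so \eqref{g} and \eqref{BE} give the fourth bound. With $\Xi=\Gamma_s^{-1}J^\circ\Gamma_s^{-1}$, they also give
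\[
\Var_{\nu_s}(\phi'\Xi\phi)\le C\delta^2\|\Xi\|_F^2\le Cn .
\]
Hence, for every unit vector $b$,
\[
\Big|\frac d{ds}\nu_s(b'g)\Big|=\tfrac12\big|\Cov_{\nu_s}(b'g,\phi'\Xi\phi)\big|\le C\sqrt n\,\delta .
\]
This proves the first two bounds on $[0,s_0]$. They imply $|M_{s_0}|^2\le Cn\delta^4=o(\delta)$, so $s_0=1$ by continuity.

{\em Step 3: Interpolation.} As $J^\circ$ has zero diagonal, differentiating the Gaussian density in $s$ gives
\[
2\frac d{ds}\log\bar Z(s)=\nu_s\big((\phi+g)'J^\circ(\phi+g)\big)
=\nu_s\big(\phi'J^\circ(\phi+2g)\big)+\nu_s(g'J^\circ g).
\]
By \eqref{ibp}, the right-hand side equals
\begin{equation}\label{three}
s\sum_t\big((J^\circ)^2\big)_{tt}\big(1+2\nu_s(g_t')\big)
+\nu_s\big((\phi+g)'\Gamma_sJ^\circ(\phi+2g)\big)+\nu_s(g'J^\circ g).
\end{equation}
For random vectors $U_1,U_2$ and a matrix $W$ one has
\[
|E(U_1'WU_2)|\le\|W\|_*\|\Cov U_1\|^{1/2}\|\Cov U_2\|^{1/2}+\|W\|\,|EU_1|\,|EU_2| .
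\]
Together with \eqref{apriori}, this shows that the last two terms of \eqref{three} are $O(n\delta^3)$. By \eqref{g}, $|\nu_s(g_t')|\le C(|M_{s,t}|+\delta)$. Therefore
\[
\sum_t\big((J^\circ)^2\big)_{tt}|\nu_s(g_t')|\le C\|(J^\circ)^2\|_F|M_s|+C\delta\|J^\circ\|_F^2=O(n\delta^3).
\]
Integration over $s$ yields
\begin{equation}\label{Zbar}
\log\bar Z(1)-\log\bar Z(0)=\tfrac14\|J^\circ\|_F^2+O(n\delta^3).
\end{equation}

{\em Step 4: Removing the modification.} Let $S$ be a nonempty set of sites. Averaging the second bound in \eqref{BE} over a Gaussian vector $b$ supported on $S$ gives
\[
\nu_s\big(e^{\lambda|(\phi-M_s)_S|^2}\big)\le(1-14\lambda\delta)^{-|S|/2},\qquad0\le\lambda<1/(14\delta).
\]
Take $\lambda=1/(25\delta)$ and use $|M_s|^2\le\delta$. This gives $\nu_s(e^{|\phi_S|^2/(50\delta)})\le2^{|S|}$.

Let $\calB=\{\max_t|\phi_t|>R\}$, and split $\calB$ according to $S=\{t:|\phi_t|>R\}$. By \eqref{far},
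\[
\sum_t|V_t-\bar V_t|(\phi_t)\le\frac{|\phi_S|^2}{50\delta}-\frac{|S|R^2}{100\delta}.
\]
Consequently,
\begin{equation}\label{peierls}
\nu_s\big(1_\calB\,e^{\sum_t|V_t-\bar V_t|(\phi_t)}\big)\le\big(1+2e^{-R^2/(100\delta)}\big)^N-1=O(n^{-\infty}).
\end{equation}
Hence $Z(s)/\bar Z(s)=1+O(n^{-\infty})$. With \eqref{Z0}, \eqref{Zbar} and \eqref{cov} we obtain $\log Z(1)=\frac18\Var Q_J+o(1)$, as required.
\end{proof}

Let $E_J$ denote expectation under the measure with density $e^{Q_J}/Ee^{Q_J}$.

\begin{lemma}\label{lem:cf}
For every $k$ there is $C_k$ such that $|E_Je^{iQ_H}|\le C_k(1+\|H\|_F)^{-k}$ for all $J,H\in\calM_B$.
\end{lemma}

\begin{proof}
Again we tilt by $Q_J/2$ and keep the notation above. The tilted law is a mixture. One draws $\phi$ with density $e^{\sum_tV_t(\phi_t)}/Z(1)$ with respect to $N(0,\Gamma_1)$, and then draws the $X_t$ independently from $P_{t,\phi_t}$. By \eqref{peierls}, the mixing law gives mass $O(n^{-\infty})$ to $\calB$, and outside $\calB$ it is at most $2\nu_1$. Fix $\phi\notin\calB$ and write $E_\phi$ for the conditional expectation.

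{\em Case 1: $\|H^\circ\|_F\ge\log n$.} The $X_t$ have conditional variances at least $1/2$ and bounded fourth moments. So their characteristic functions satisfy $|f_t(x)|\le e^{-x^2/8}$ for $|x|\le c_0$, with a constant $c_0>0$. A random partition of the sites shows that some block $W=H_{S,S^c}$ has $\|W\|_F^2\ge\frac14\|H^\circ\|_F^2$.

Let $\tilde X$ be the difference of two conditionally independent copies of $X_{S^c}$. We symmetrize as in G\"otze \cite{Goe}. Applying the Cauchy--Schwarz inequality to the expectation over $X_S$, and then integrating over $X_S$ first, gives
\[
|E_\phi e^{iQ_H}|^2\le E_\phi\prod_{t\in S}\big|f_t\big(2(W\tilde X)_t\big)\big|\le E_\phi e^{-|W\tilde X|^2/2}+O(n^{-\infty}).
\]
The last step uses Hoeffding's inequality: since $\delta^2\tau^2\le n^{-1/4}$, the event $\max_t|(W\tilde X)_t|>c_0/2$ has probability $O(n^{-\infty})$. For an independent standard normal vector $G$, the event $\max_t|(W'G)_t|>c_0$ also has probability $O(n^{-\infty})$. Hence
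\[
E_\phi e^{-|W\tilde X|^2/2}=E\prod_{t\in S^c}\big|f_t\big((W'G)_t\big)\big|^2\le Ee^{-|W'G|^2/4}+O(n^{-\infty}).
\]
Finally $Ee^{-|W'G|^2/4}=\det(I+WW'/2)^{-1/2}\le e^{-\|W\|_F^2/8}=O(n^{-\infty})$. This suffices, because $\|H\|_F\le n$.

{\em Case 2: $\|H^\circ\|_F<\log n$.} Now $\|H\|_F\le C\log^3n$, so it is enough to prove the bound $e^{-c\|H\|_F^2}+O(n^{-c})$. Put $v=E_\phi X=\phi+g$, $\xi=X-v$ and $\zeta_t=X_t^2-E_\phi X_t^2$. Up to a function of $\phi$,
\[
Q_H=\Pi+2\xi'H^\circ v,\qquad\Pi=\xi'H^\circ\xi+\sum_tH_{tt}\zeta_t .
\]
By \eqref{apriori}, $\nu_1(|H^\circ v|^2)\le C\delta\|H\|_F^2+Cn\delta^4=O(n^{-c})$. So dropping the term $2\xi'H^\circ v$ costs $O(n^{-c})$ after averaging over $\phi$.

The polynomial $\Pi$ is affine in each pair $(\xi_t,\zeta_t)$. Following Lindeberg, replace these pairs one at a time by centered Gaussian pairs with the same covariance. Put $\theta=2+\kappa/4$, and use $|e^{iy}-1-iy+y^2/2|\le|y|^\theta$ and the moment bound for $P_{t,\phi_t}$. The total change of $E_\phi e^{i\Pi}$ is at most
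\[
C\sum_t\big((H^2)_{tt}\big)^{\theta/2}\le C\delta^{\kappa/4}\|H\|_F^2=O(n^{-c}).
\]
The Gaussian version of $\Pi$ has variance at least $c\|H\|_F^2$, because the conditional variances of $\xi_t$ and $\zeta_t$ tend to $1$ and $\Var(\epsilon^2)$. Up to a constant it has the form $\sum_i(\lambda_iG_i^2+b_iG_i)$, with independent standard normal $G_i$ and $|\lambda_i|\le C\delta$. The modulus of its characteristic function at $1$ is
\[
\prod_i(1+4\lambda_i^2)^{-1/4}\exp\Big\{-\frac{b_i^2}{2(1+4\lambda_i^2)}\Big\}\le e^{-c\|H\|_F^2}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:md}
Fix $k$ and let $u\sim\sqrt{2L}$. Suppose that $\sqrt LH_1,\dots,\sqrt LH_k\in\calM_B$ and that $(Q_{H_i})_{i\le k}$ has covariance matrix $\Omega$ with $\|\Omega-I\|\le B/L$. Then, uniformly in such matrices,
\[
P(Q_{H_1}>u,\dots,Q_{H_k}>u)=(1+o(1))\,\bar\Phi(u)^k\exp\big\{u^2\eins'(\Omega-I)\eins/2\big\}.
\]
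\end{lemma}

\begin{proof}
We combine exponential tilting with a local limit argument in the manner of Stone \cite{Sto}. It suffices to consider an arbitrary sequence of such matrices. Put $J=u\sum_iH_i$, $\mathbf S=(Q_{H_i}-u)_{i\le k}$ and $h_0(w)=\prod_ie^{-w_i}1\{w_i>0\}$. The probability in question equals
\[
Ee^{Q_J}\;e^{-ku^2}\;E_Jh_0(u\mathbf S).
\]
By Lemma~\ref{lem:mgf}, $Ee^{Q_J}\sim\exp(u^2\eins'\Omega\eins/2)$. It remains to show that $u^kE_Jh_0(u\mathbf S)\to(2\pi)^{-k/2}$.

For fixed $y\in\R^k$, Lemma~\ref{lem:mgf} gives
\[
\log E_Je^{y'\mathbf S}=u\,y'(\Omega-I)\eins+y'\Omega y/2+o(1)\to|y|^2/2 .
\]
Hence $\varphi_n(y)=E_Je^{iy'\mathbf S}\to e^{-|y|^2/2}$. By \eqref{cov}, $\|\sum_iy_iH_i\|_F\ge c|y|$. So for every fixed $C_0$, Lemma~\ref{lem:cf} gives $|\varphi_n(y)|\le C(1+|y|)^{-k-1}$ on $|y|\le C_0u$. Let $h$ be continuous and integrable with compactly supported Fourier transform $\hat h$. Dominated convergence yields
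\begin{equation}\label{llt}
u^kE_Jh(u\mathbf S)=(2\pi)^{-k}\int\hat h(y/u)\varphi_n(y)\,dy\to(2\pi)^{-k/2}\int h .
\end{equation}
By \cite{GV} there are functions $h^\pm$ of this kind on $\R$ with $h^-(x)\le e^{-x}1\{x>0\}\le h^+(x)$ and $\int(h^+-h^-)$ arbitrarily small. Then
\[
\prod_ih^+(w_i)-\sum_i(h^+-h^-)(w_i)\prod_{l\ne i}h^+(w_l)\le h_0(w)\le\prod_ih^+(w_i).
\]
So the limit in \eqref{llt} also holds for $h_0$, whose integral is one.
\end{proof}

\subsection{The Limit Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $T_j=Q_{A_j}(X)$. Lemma~\ref{lem:rep} implies
\begin{equation}\label{covA}
\Cov(Q_{A_j}(\vece),Q_{A_k}(\vece))=r_{jk}+O(n^{-1/2}).
\end{equation}

{\em Step 1: Few forms have a large diagonal.} Let $\calE=\{j:|\vecd_j|^2>L^{-1}\log^6n\}$. For $j\notin\calE$ we have $\sqrt LA_j\in\calM_B$ with a suitable $B$. We claim that $|\calE|\le m^{o(1)}$. Since $|\vecd_j|\le K$, the set is empty unless $L>\log^5n$.

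In that case let $k=\lfloor L/\log^2n\rfloor$ and use Maurey's sampling argument \cite{Pis}. By Lemma~\ref{lem:rep}, $\vecd_j$ is the mean of a random vector with values in a fixed set of at most $2N+1$ points of norm at most $K$. Averaging $k$ independent copies shows that $\vecd_j$ is within $K/\sqrt k$ of one of $(2N+1)^k=m^{o(1)}$ fixed points. Let $\calC\subset\calE$ consist of indices assigned to the same point. For $i,j\in\calC$ we have $|\vecd_i-\vecd_j|^2\le CL^{-1}\log^2n$, and hence $\vecd_i'\vecd_j\ge\frac12L^{-1}\log^6n$. By \eqref{cov}, \eqref{covA} and (A3),
\[
c|\calC|^2L^{-1}\log^6n\le\Var\sum_{j\in\calC}Q_{A_j}(\vece)\le|\calC|\Delta+C|\calC|^2L^{-1}.
\]
(If $\Var(\epsilon^2)=0$, then $\calE$ is empty by our convention.) Thus $|\calC|\le\Delta L=m^{o(1)}$, and the claim follows.

{\em Step 2: Truncation.} With probability tending to one, $\vece=s_nX+\mu_n\eins$. On this event
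\[
Q_{A_j}(\vece)-s_n^2T_j=(s_n^2-1)\tr A_j+2s_n\mu_n\eins'A_jX+\mu_n^2\eins'A_j\eins .
\]
By \eqref{trunc} and $|\tr A_j|\le\sqrt N|\vecd_j|$, the first term is $O(N^{-c}|\vecd_j|)$. The third term is $O(1/n)$. Hoeffding's inequality gives $\max_j|\eins'A_jX|=O_P(\tau\sqrt{NL/n})$, so the second term is $o_P(L^{-1/2})$ uniformly in $j$. Therefore
\begin{equation}\label{approx}
\max_{j\notin\calE}|\calD_{nj}^*-s_n^2T_j|=o_P(L^{-1/2}),\qquad\max_{j\in\calE}|\calD_{nj}^*-s_n^2T_j|=o_P(1).
\end{equation}
Moreover $s_n^2=1+o(1/L)$. By \eqref{cov}, \eqref{trunc} and \eqref{covA},
\[
\Cov(T_j,T_k)=r_{jk}+o(1/L)\qquad\text{uniformly in }j,k\notin\calE .
\]

{\em Step 3: The set $\calE$ does not contribute.} We may assume $L>\log^5n$. Write
\[
T_j=Q_{A_j^\circ}+\sum_td_{jt}(X_t^2-1).
\]
The first term has variance at most $1+o(1)$, and $\sqrt LA_j^\circ\in\calM_B$. By Lemma~\ref{lem:mgf} and Markov's inequality, $P(|Q_{A_j^\circ}|>\sqrt L)\le m^{-1/2+o(1)}$. By Lemma~\ref{lem:rep}, the second term is bounded for all $j$ by $K$ times the largest modulus of $N$ sums of independent centered variables. These sums have bounded variances, and their summands are bounded by $C\tau^2/\sqrt n\le1$. Bernstein's inequality shows that their maximum is $O_P(\log n)=o_P(\sqrt L)$. Hence
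\[
\max_{j\in\calE}|\calD_{nj}^*|\le(1+o_P(1))\sqrt L,
\]
which is below both thresholds.

{\em Step 4: Factorial moments.} In the two-sided case let $u=b_m+a_mz$ and count the events $\{\pm T_j>u\}$, $j\notin\calE$. In the one-sided case let $u=c_m+a_mz$ and use only the sign $+$. In either case the number of events, multiplied by $\bar\Phi(u)$, tends to $e^{-z}$. The $k$th factorial moment of the count is the sum of
\[
P(\pm T_{j_1}>u,\dots,\pm T_{j_k}>u)
\]
over distinct $j_1,\dots,j_k\notin\calE$ and the permitted signs. Call $i\ne j$ linked if $|r_{ij}|>K/L$.

A fraction $1-o(1)$ of the tuples contains no linked pair. For such a tuple, Lemma~\ref{lem:md} gives the value
\[
\bar\Phi(u)^k\Big\{1+o(1)+O\Big(L\sum_{a<b}|r_{j_aj_b}|\Big)\Big\}.
\]
By the last part of (A3), these tuples contribute $e^{-kz}+o(1)$.

There are at most $Cm^\ell\Delta^k=m^{\ell+o(1)}$ tuples whose link graph has $\ell<k$ components. In such a tuple choose one linked pair, and one index from each of the other components. Add the corresponding signed variables, giving weight $1/(1+\rho)$ to the members of the pair and weight one to the rest. Put $w=\ell-1+2/(1+\rho)$, so that $w>\ell$. The sum has variance at most $w+o(1)$, and it exceeds $uw$ on the event considered. By Lemma~\ref{lem:mgf} and Markov's inequality with parameter $u$, the event has probability at most
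\[
\exp\{-u^2w/2+o(L)\}=m^{-w+o(1)}.
\]
So these tuples contribute $o(1)$.

The count therefore converges to the Poisson law with mean $e^{-z}$. Apply this with $z\pm\varepsilon$, use \eqref{approx} and Step~3, and let $\varepsilon\to0$. This gives the same limit for the exceedances of the $\calD_{nj}^*$, and in particular \eqref{G2} and \eqref{G1}.
\end{proof}

\subsection{The Converse Results}

Any $2m$ filters can serve as projected series: take them as the coordinates of $\vecY_t$ and use unit vectors as weights. We choose the filters at random.

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
There are $\eta,c_1>0$ and a subsequence along which
\[
\pi_n=P(\epsilon^2>\eta\sqrt{n/L}\log n)\ge c_1/(nq).
\]
If $q$ is bounded, then $E\epsilon^4<\infty$ forces $m\ge nq$ eventually on this subsequence. So we may assume $m\ge nq$ there.

{\em Step 1: The design.} For $|l|<n$ and $0\le k<n$ put
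\[
\Psi_{lk}=n^{-1}(1-|l|/n)\{\cos(2\pi kl/n)+\sin(2\pi kl/n)\}.
\]
Orthogonality of the discrete Hartley transform gives $\|\Psi\|\le n^{-1/2}$ and $\|\Psi\|_F^2\to2/3$. It also shows that adjacent rows of $\Psi$ are orthogonal. The Fej\'er kernel $F_n(\omega)=\sum_{|l|<n}(1-|l|/n)e^{il\omega}$ is nonnegative, and $\sum_kF_n(\omega\pm2\pi k/n)=n$. Hence
\begin{equation}\label{flat}
\sup_\omega\Big|\sum_l(\Psi\xi)_le^{il\omega}\Big|\le\sqrt2\qquad\text{for all }\xi\in\{\pm1\}^n .
\end{equation}

Distribute the indices $j\le m$ as evenly as possible over the sites $(s,i)$, $1\le s\le n$, $1\le i\le q$. Let $\xi_1,\dots,\xi_m$ be independent uniform sign vectors, independent of the innovations, and let $\Lambda$ be a large constant. Consider an index $j$ assigned to $(s,i)$, and write $\epsilon_t$ for the $i$th innovation series. We let the two projected series at time $t+n-s$ be
\[
\epsilon_t+\epsilon_{t-1}\qquad\text{and}\qquad\Lambda(\epsilon_t-\epsilon_{t-1})+\sum_{|l|<n}(\Psi\xi_j)_l\,\epsilon_{t-3n-l}.
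\]
These filters are causal with lags at most $5n$, so (A2) holds. By \eqref{flat}, $\alpha_j$ and $\gamma_j$ are bounded. The part containing $\Lambda$ telescopes, and we get
\begin{equation}\label{tele}
\begin{gathered}
\calD_{nj}=\Lambda n^{-1/2}(\epsilon_s^2-\epsilon_{s-n}^2)+\xi_j'y,\\
y=n^{-1/2}\,\Psi'\Big(\sum_{s-n<t\le s}(\epsilon_t+\epsilon_{t-1})\epsilon_{t-3n-l}\Big)_{|l|<n}.
\end{gathered}
\end{equation}
The vector $y$ depends on the site, but its law does not. It is bilinear in two disjoint blocks of innovations. For $x\in\R^n$ and $g=\Psi x$,
\[
\Var(x'y)=2|g|^2+2(1-1/n)\sum_lg_lg_{l+1}.
\]
Hence $\|\Cov y\|\le4/n$ and $\sigma^2:=E|y|^2=2\|\Psi\|_F^2\to4/3$. The cross-covariance matrices of the vectors $y$ at two sites also have norm at most $4/n$.

Apply the Hanson--Wright inequality in $\xi_j$ to $\beta_{jj}$, and Hoeffding's inequality to $\beta_{jk}$. With probability tending to one, the signs satisfy
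\begin{equation}\label{good}
\max_j|\beta_{jj}-\sigma^2|+\max_{j\ne k}|\beta_{jk}|\le C\sqrt{L/n}=o(1/L).
\end{equation}
Signs with this property give (A1) and (A3).

{\em Step 2: The second term in \eqref{tele}.} Given either block, $y$ is a linear function of the other block with matrix $W=n^{-1/2}\Psi'T$. Here $T$ is a sum of two Toeplitz or Hankel matrices, padded with zero columns, whose generating entries are independent innovations or zeros. Each of these embeds, up to reversing the columns, in a circulant of order $O(n)$ whose eigenvalues have fourth moments $O(n^2)$. Thus $E\tr(T'T)^2=O(n^3)$ and $E\|W'W\|_F^2=O(1/n)$. By \eqref{cov} and the Efron--Stein inequality for the two blocks, $\Var|y|^2=O(1/n)$.

Write $y=y^0+\epsilon_sy^1$, where $y^0$ and $y^1$ do not involve $\epsilon_s$. Then $E|y^1|^2\le1/n$. Each $y_k^0$ is a bilinear form with variance at most $4/n$, so its fourth moment is $O(n^{-2})$. Consequently,
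\[
|y^0|=\sigma+O_P(n^{-1/2}),\quad\sum_k|y_k^0|^3=O_P(n^{-1/2}),\quad\max_j|\xi_j'y^1|=O_P(\sqrt{L/n}).
\]
We claim that for a constant $C_1$ not depending on $\Lambda$, with probability tending to one,
\begin{equation}\label{class}
\max_{j\text{ assigned to }(s,i)}\xi_j'y^0\ge\sigma\big(\sqrt{2L}-C_1L^{-1/2}\log n\big).
\end{equation}
If $m<n^3q$, the right-hand side tends to $-\infty$ for large $C_1$, and a single index suffices. Otherwise put $x=\{2\log(m/(n^2q))\}^{1/2}$. For a unit vector $b$, \cite[Theorem~2.3]{JSW} gives
\[
P(\xi_j'b\ge x)=\bar\Phi(x)\Big\{1+O\Big((1+x)^3\sum_k|b_k|^3\Big)\Big\}\qquad\text{if }x^3\sum_k|b_k|^3\le1 .
\]
We apply this conditionally with $b=y^0/|y^0|$. The error term is $o_P(1)$, because $L=o(n^{1/3})$. There are at least $\lfloor m/(nq)\rfloor$ conditionally independent trials, and $\bar\Phi(x)m/(nq)\ge cn/x\to\infty$. So one trial succeeds with probability tending to one. Since $x\ge\sqrt{2L}-CL^{-1/2}\log n$, the claim follows.

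{\em Step 3: One large innovation.} Let $G_{s,i}$ be the event that \eqref{class} holds, that $\epsilon_{s-n}^2\le\log n$, and that $\max_j|\xi_j'y^1|\le\sqrt{L\log n/n}$. Its probability tends to one uniformly in the site. It is independent of
\[
H_{s,i}=\{\epsilon_s^2>\eta\sqrt{n/L}\log n\}.
\]
Fix $\lceil c_1/\pi_n\rceil\le nq$ sites. With probability at least $1-e^{-c_1}$, the event $H_{s,i}$ occurs at one of them. By a union bound, the probability that $H_{s,i}\setminus G_{s,i}$ occurs at one of them is $o(1)$.

On $H_{s,i}\cap G_{s,i}$ we have $\epsilon_s^2\ge L\log n$, and so $|\epsilon_s\xi_j'y^1|\le n^{-1/2}\epsilon_s^2$. By \eqref{tele},
\[
\max_j\calD_{nj}\ge\sigma\sqrt{2L}+\big\{(\Lambda-1)\eta-\sigma C_1-o(1)\big\}L^{-1/2}\log n .
\]
For large $\Lambda$, this and \eqref{good} imply $\max_j\calD_{nj}^*\ge\sqrt{2L}$. By Fubini's theorem there are deterministic signs satisfying \eqref{good} for which
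\[
P\Big(\max_j\calD_{nj}^*\ge\sqrt{2L}\Big)\ge(1-e^{-c_1})/2
\]
along the subsequence. For the remaining $n$ take any signs satisfying \eqref{good}. Since $(\sqrt{2L}-b_m)/a_m\to\infty$, both Gumbel limits fail.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:third}]
Let $h=\lfloor\theta n\rfloor$ with a small constant $\theta>0$. Integrals refer to normalized Lebesgue measure on the circle. Put
\[
\psi_k(\omega)=\frac{F_h(\omega-2\pi k/h)+F_h(\omega+2\pi k/h)}{2h},\qquad0\le k<h .
\]
These functions are even and nonnegative. They satisfy $\sum_k\psi_k=1$, $\int\psi_k=1/h$ and $\int\psi_k^2\ge\int\psi_k^3\ge c/h$. Let $\xi_{jk}$ be independent, equal to $2$ with probability $1/3$ and to $-1$ otherwise. Put $f_j=\sum_k\xi_{jk}\psi_k$, so that $|f_j|\le2$. As projected series take
\[
\epsilon_{t-h}\qquad\text{and}\qquad\sum_{|l|<h}\hat f_j(l)\epsilon_{t-h-l}.
\]
Then $\calD_{nj}=Q_{W_j}$, a form in the Gaussian innovations, with $W_j=(\Pi T_j+T_j\Pi)/(2\sqrt n)$. Here $T_j$ is the convolution operator with symbol $f_j$, and $\Pi$ projects onto $n$ consecutive sites. Since $T_j$ has bandwidth less than $h$ and norm at most $2$,
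\[
n^{-1}\tr(\sqrt nW_j)^r=\int f_j^r+O(\theta),\qquad r=2,3 .
\]
For $r=2,3$ the expectation of $\int f_j^r$ is $E\xi_{11}^r\sum_k\int\psi_k^r$, which is at least a positive absolute constant. Changing one $\xi_{jk}$ changes $\int f_j^r$ by $O(1/h)$. By the bounded differences inequality, for small $\theta$ and with probability tending to one,
\[
\beta_{jj}=2\tr W_j^2\in[c,C],\qquad\sqrt n\tr W_j^3\in[c,C]\qquad\text{for all }j .
\]
The linear map $f_j\mapsto W_j$ satisfies $\|W_j\|_F^2\le\int f_j^2$, and Jensen's inequality gives $\int(\sum_kx_k\psi_k)^2\le|x|^2/h$. So for $i\ne j$, given $f_i$, the covariance $\beta_{ij}=2\tr W_iW_j$ is a linear form in $(\xi_{jk})_k$ whose coefficient vector has norm $O(n^{-1/2})$. By the inequalities of Hoeffding and Markov, with probability tending to one,
\[
\max_{i\ne j}|r_{ij}|\le C\sqrt{L/n}=O(1/L),\qquad m^{-2}\sum_{i,j}|r_{ij}|\le n^{-2/5}=o(1/L).
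\]
Fix values $\xi_{jk}$ with all these properties. The resulting design is admissible. Put $A_j=W_j/\beta_{jj}^{1/2}$.

For Gaussian variables, and for $\|J\|=O(\sqrt{L/n})$ and $\|J\|_F^2=O(L)$,
\[
\log Ee^{Q_J}=\sum_{r\ge2}\frac{2^{r-1}}r\tr J^r=\tfrac12\Var Q_J+\tfrac43\tr J^3+o(1).
\]
The cubic term is bounded. It changes by $O(L/\sqrt n)=o(1)$ when a bounded multiple of some $A_j$ is added to $J$. The tilted law is $N(0,(I-2J)^{-1})$, so $|E_Je^{iQ_H}|\le e^{-c\|H\|_F^2}$ for $\|H\|\le1$. The proof of Lemma~\ref{lem:md} therefore applies, with the additional factor $\exp(\frac43\tr J^3)$. For $u\sim\sqrt{2L}$ it gives, uniformly in $i\ne j$,
\[
P(\pm\calD_{nj}^*>u)\sim\bar\Phi(u)e^{\pm\lambda_j},\qquad P(|\calD_{ni}^*|>u,\,|\calD_{nj}^*|>u)\le C\bar\Phi(u)^2,
\]
where $\lambda_j=\frac43u^3\tr A_j^3\ge c_2>0$. By Bonferroni's inequality, the complementary probabilities in \eqref{G2} and \eqref{G1} have lower limit at least
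\[
e^{-z}\cosh c_2-Ce^{-2z},
\]
with $c_2$ and $C$ independent of $z$. For large $z$ this exceeds $e^{-z}\ge1-\exp(-e^{-z})$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Put $x_n=(n/L)^{1/4}(\log n)^{1/2}$, which tends to infinity. Condition \eqref{range} says that $nq=O(x_n^p)$. It implies \eqref{T}, because $x^pP(|\epsilon|>x)\to0$, and Theorem~\ref{thm:main} applies.

If \eqref{range} fails, choose $n_k\to\infty$ with $x_{n_k}\ge1$ and $x_{n_k}^p/(n_kq_{n_k})\le4^{-k}$. Take the symmetric law which gives mass $1/(n_kq_{n_k})$ to $\{\pm x_{n_k}\}$ and the remaining mass to $\{\pm1\}$, and standardize it. This law has a finite $p$th moment and violates \eqref{T}, so Theorem~\ref{thm:tail} applies.
\end{proof}

\end{document}
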